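\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large\bf Complexity Bounds for Nonconvex Multiobjective Optimization\\ Started near the Pareto Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of first-order oracle calls needed to find an $\varepsilon$-Pareto stationary point of $m$ possibly nonconvex objectives with $L$-Lipschitz gradients. The dimension is unrestricted, each call returns all $m$ values and gradients, and the start lies within distance $R$ of a global weak Pareto optimum. Let $K=LR/\varepsilon$ exceed a universal constant. One objective is known to cost $\Theta(K^2)$ calls. We prove: (i) two objectives cost $\Theta(K^3)$; (ii) $m$ objectives cost $K^{\Theta(m)}$ if $m\le K^{2-\theta}$ and $m^{\Theta(K^2)}$ if $m\ge K^{2+\theta}$, for fixed $\theta>0$ and large $K$; (iii) if the initial gradients form a set of diameter $D\le cLRK$, with $c$ universal, the cost is $\Theta(LR(LR+D)/\varepsilon^2)$ for every $m$, so steepest descent is optimal; (iv) if they form a simplex whose disjoint faces are at least $136LRK$ apart, a new method lowers the cost to the optimal $\Theta(K^2)$. The upper bounds are deterministic. The lower bounds hold for randomized methods and coercive objectives. In the hard instances for (i) and (ii), $D/(LR)$ necessarily grows with the excess cost over $K^2$.
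\end{abstract}

\section{Introduction}
Multiobjective optimization (MOO) seeks a point at which several objectives $F=(f_1,\dots,f_m)$ cannot all be improved. Without convexity such a \emph{Pareto optimal} point is out of reach. First-order methods aim instead for a small \emph{Pareto stationarity gap} $\cG(x)$, the distance from the origin to the convex hull of the gradients at $x$.

The known complexity of this task is that of a single objective. If the objectives are $L$-smooth and some scalarization $f_\lambda=\sum_i\lambda_if_i$ starts within $\Delta$ of its infimum, multiobjective steepest descent reaches $\cG\le\varepsilon$ in $O(L\Delta/\varepsilon^2)$ steps \cite{FS00,FVV19}. Sampaio \cite{Sampaio} proved a matching lower bound by lifting the scalar hard instances of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. That paper also raises the concern that a lower bound for MOO may only reflect scalar hardness. Its lifted instances have distinct objectives and nontrivial Pareto fronts, but they are no harder than the scalar function they contain.

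The convex lower bounds of \cite{Sampaio} use a parameter that refers to no scalarization: the distance $R$ from the start to the Pareto set. This is also the natural parameter for warm starts, such as the corrector step of a continuation method \cite{Hillermeier}. We study nonconvex MOO in terms of $R$ and find that it is much harder than scalar optimization.

\paragraph{Why a nearby Pareto point does not give a small value gap}
For one objective, a global minimizer within distance $R$ gives $\Delta\le LR^2/2$, and the complexity is $\Theta(K^2)$ with $K=LR/\varepsilon$ \cite[Section~6]{CDHS}. For convex objectives every weak Pareto optimum minimizes some $f_\lambda$, so $O(K^2)$ calls again suffice. A Pareto optimum of nonconvex objectives need not minimize any scalarization. It may be undominated while its close neighbours can be improved in every objective by far more than $LR^2$. It is then not evident that $L$, $R$, $\varepsilon$ and $m$ bound the complexity at all.

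\paragraph{Contributions}
All results concern $L$-smooth objectives in unrestricted dimension, a start within $R$ of the global weak Pareto set, and $K$ above a universal constant. We call the diameter $D$ of the set of initial gradients the \emph{conflict}.
\begin{itemize}[leftmargin=1.5em,itemsep=0.35em]
\item \textbf{Two objectives cost $\Theta(K^3)$.} The optimal rate that is uniform in $D$ is $LR/T^{1/3}$ after $T$ calls, against $LR/T^{1/2}$ for one objective (Corollary~\ref{cor:worst}).

\item \textbf{The exponent grows linearly with $m$.} For fixed $m\ge3$ the complexity is at least of order $K^{\max\{3,\lfloor(m-1)/2\rfloor\}}$ and at most of order $K^{m+1}$. For all $m$, its logarithm is $\min\{m,K^2\}$ up to a factor $O(\log(mK))$. Finding a single Pareto stationary point can thus take exponentially many calls, even though each call reveals all $m$ gradients.

\item \textbf{Steepest descent is optimal for moderate conflict.} For every $m$ and every prescribed configuration of initial gradients with $D\le cLRK$, the complexity is $\Theta(LR(LR+D)/\varepsilon^2)$, with universal constants (Corollary~\ref{cor:config}). This covers each fixed configuration as $\varepsilon\to0$.

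\item \textbf{Strong non-degenerate conflict is easy again.} If disjoint faces of the simplex of initial gradients are at least $136LRK$ apart, a new single-loop method needs only $O(K^2)$ calls (Theorem~\ref{thm:anchored}). For two objectives the complexity therefore climbs from $K^2$ to $K^3$ as $D$ grows, and then falls back to $K^2$ within a constant factor of $D=LRK$.
\end{itemize}
The first two results are worst cases over $D$. Their hard instances have $D\gg LR$, as they must by Proposition~\ref{prop:sd}. We do not determine the exact exponent for fixed $m\ge3$.

The lower bounds come from a \emph{planting} construction. It hides a Pareto optimum near the start, in such a way that a method cannot notice it before nearly dominating it. It then suffices to build instances on which a method can dominate only a small part of the initial ball.

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the algorithms and compares the rates, and Section~\ref{sec:conclusion} lists open questions. The appendix proves two auxiliary lemmas.

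\section{Related Work}\label{sec:related}

\paragraph{Oracle complexity of stationary points}
The oracle model is due to Nemirovski and Yudin \cite{NY83}. Carmon et al.\ \cite{CDHS} proved tight dimension-free bounds for one nonconvex objective, under a value gap and under a distance bound. Zhou \cite{Zhou} treats first-order methods under higher-order smoothness. We borrow four devices from \cite{CDHS}: chains that reveal one coordinate per query, random rotations (which they take from \cite{WS16}), a soft projection for unbounded queries, and a hidden bump that puts an optimum near the start. We also use the regularization of Lasry and Lions \cite{LL86}.

\paragraph{Multiobjective optimization algorithms}
Common descent methods go back to \cite{FS00,Desideri}; see \cite{Miettinen} for general background. Nonconvex bounds of order $\varepsilon^{-2}$ are known for gradient and trust-region methods \cite{FVV19,GYY15}, and incremental and block variants are analyzed in \cite{OT21,SCC26}. The constant in such a bound involves the decrease available from the start, which $L$ and $R$ do not control. Our method in Section~\ref{sec:anchored} adds one term to the usual dual subproblem of linearized minimax steps \cite[Section~2.3]{Nesterov04}, \cite{TFY23}. The term acts like the regularization of the maximizing player in nonconvex--concave problems \cite{LJJ20}. The branching argument in Theorem~\ref{thm:multistart} adapts the perceptron analysis \cite{Novikoff}.

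\paragraph{Our position}
The closest results are the nonconvex lower bound of \cite{Sampaio} and the distance-based bound of \cite{CDHS}. Both have exponent two. We know of no earlier lower bound for smooth nonconvex Pareto stationarity that exceeds the scalar complexity when each call returns all gradients. Nor do we know of an earlier upper bound in terms of $K$ and $m$ alone.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\Delta^m$ for the unit simplex, $e_j$ for the standard basis vectors, and $u_+=\max\{u,0\}$. For any $\mu\in\R^m$ let $f_\mu=\sum_i\mu_if_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C,K_0$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We fix a nondecreasing $C^\infty$ function $\gamma:\R\to[0,1]$ with
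\[
\gamma=0\ \text{ on }(-\infty,\tfrac12],\qquad \gamma=1\ \text{ on }[1,\infty),\qquad \gamma'\le3 .
\]

\subsection{Pareto optimality and first-order conditions}
Let $F=(f_1,\dots,f_m):\R^d\to\R^m$. A point $x^\star$ is \emph{weakly Pareto optimal} if
\begin{equation}\label{eq:weak}
\max_i\bigl(f_i(x)-f_i(x^\star)\bigr)\ge0\qquad\text{for all }x\in\R^d .
\end{equation}
These points form a closed set $\cP$. The point is \emph{Pareto optimal} if no $x$ has $F(x)\le F(x^\star)$ and $F(x)\ne F(x^\star)$. The Pareto stationarity gap is
\[
\cG(x)=\cG_F(x)=\min_{\lambda\in\Delta^m}\|\nabla f_\lambda(x)\| .
\]
It vanishes on $\cP$ \cite{FS00}, and it is $L$-Lipschitz when the objectives are $L$-smooth. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:direction}
\cG(x)\ge\min_i\frac{-\ip{\nabla f_i(x)}{v}}{\|v\|}\qquad\text{for every }v\neq0 .
\end{equation}
In particular, if all objectives share their partial gradient in some block of variables, then $\cG$ is at least its norm.

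\subsection{Problem formulation}
The start is $x^{(0)}=0$. Let $\cF_m(L,R)$ be the class of all $F$, in any dimension, with $m$ objectives that are $L$-smooth and with $\dist(0,\cP)\le R$. On this class $\cG(0)\le LR$, so we always assume
\[
K:=LR/\varepsilon\ge1 .
\]

\begin{definition}[Configuration, conflict and separation]
Let $a=(a_1,\dots,a_m)$ be points of a Euclidean space. The class $\cF_a(L,R)$ consists of those $F\in\cF_m(L,R)$ with $\|\nabla f_i(0)-\nabla f_j(0)\|=\|a_i-a_j\|$ for all $i,j$. The \emph{conflict} and, for $m\ge2$, the \emph{separation} are
\[
D=\max_{i,j}\|a_i-a_j\|,\qquad
D_{\min}=\min\Bigl\{\Bigl\|\sum_i\mu_ia_i\Bigr\|:\ \sum_i\mu_i=0,\ \|\mu\|_1=2\Bigr\}.
\]
We write $\Gamma=D/(LR)$.
\end{definition}

Both quantities depend only on the pairwise distances, so the first oracle call reveals them. The separation is the least distance between the convex hulls of two disjoint groups of initial gradients. For $m=2$ it equals $D$.

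\subsection{Oracle model and complexity}
A call at $x$ returns $(f_i(x),\nabla f_i(x))_{i=1}^m$. A \emph{method} queries $x^{(0)}=0,x^{(1)},\dots$, where each query is a measurable function of the earlier replies and of an independent random seed. It may know the dimension, $\varepsilon$ and the parameters of the class. No span condition is imposed. The method \emph{succeeds within $T$ calls} if $\min_{t<T}\cG(x^{(t)})\le\varepsilon$. Allowing an unqueried output would save at most one call.

The \emph{complexity} of a class is the least $T$ such that, in every dimension, some method succeeds within $T$ calls with probability at least $1/2$ on each instance. We write $\sT_m(\varepsilon)$ for the complexity of $\cF_m(L,R)$ and $\sT_a(\varepsilon)$ for that of $\cF_a(L,R)$.

\section{Oracle Complexity Lower Bounds}\label{sec:lower}

\subsection{A Planting Construction}
We begin with a \emph{base} map $F^0$ on which methods meet no small gap. It need not have any Pareto optimum. We then pick a target $x^\circ$ and add one function to all objectives, so that a Pareto optimum appears near the target. This requires raising the objectives around the points that dominate the target by a margin. The next definition describes the queries that could detect the change.

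\begin{definition}[Threat]
Given $F^0:\R^d\to\R^m$ and $\ell,M>0$, a point $x$ \emph{threatens} $x^\circ$ if some $x'\in\R^d$ satisfies
\begin{equation}\label{eq:threat}
\max_i\bigl(f^0_i(x')-f^0_i(x^\circ)\bigr)+\ell\,(\|x'\|-M)_+^2+\ell\,\bigl(1+\|x'-x\|^2\bigr)<0 .
\end{equation}
\end{definition}

\begin{theorem}[Planting a Pareto optimum]\label{thm:plant}
There is a universal constant $C_0\ge1$ with the following property. Let $\ell\ge1$ and $T\in\mathbb N$, and put
\[
\delta=3C_0\ell/K,\qquad M=2+10^6\,T\delta .
\]
Let $F^0:\R^d\to\R^m$ be a random map with $\ell$-smooth components, and let $x^\circ$ be a random point of the unit ball. Assume that for every method run on $F^0$, with probability at least $3/4$, each of the first $T$ queries has $\cG_{F^0}\ge\delta$ and does not threaten $x^\circ$. Then for every method there is an $F\in\cF_m(L,R)$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
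\item the method succeeds on $F$ within $T$ calls with probability less than $1/2$;
\item every $f_i$ is coercive, and $F$ has a Pareto optimal point of norm at most $R$;
\item for some realization of $F^0$ and all $i,j$,
\[
\|\nabla f_i(0)-\nabla f_j(0)\|=\frac{LR}{C_0\ell}\,\|\nabla f^0_i(0)-\nabla f^0_j(0)\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We build a map $\hat F$ with $(C_0\ell/4)$-smooth coercive components and a Pareto optimal point of norm at most $4$, on which the first $T$ queries have gap at least $\delta/2$ with probability above $1/2$. Its objectives will differ from those of $F^0$ by a common function. This suffices: the map $F(x)=\frac{LR^2}{4C_0\ell}\hat F(4x/R)$ is $L$-smooth, and the rescaling multiplies gradients by $LR/(C_0\ell)$, which turns $\delta/2$ into $3\varepsilon/2$.

\medskip\noindent\textbf{Step 1: Confinement.}
Take the random function $H$ of Lemma~\ref{lem:tree} below with $N=1$ and $n=T$, independent of $(F^0,x^\circ)$. Put $W=1600T\delta^2$ and $H_W(\zeta)=WH(0,\zeta/\sqrt W)$. With new variables $\zeta$ and $\omega\in\R^{100T}$, define
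\begin{align*}
\chi(x,\zeta)&=\gamma(\|x\|/M)\bigl(12W-H_W(\zeta)\bigr)+\tfrac1{40}\|\zeta\|^2+\ell(\|x\|-M)_+^2,\\
\tilde f_i(x,\zeta,\omega)&=f_i^0(x)+\chi(x,\zeta)+\tfrac\ell8\|\omega\|^2 .
\end{align*}
The lemma gives $0\le H_W\le12W$, $\|\nabla H_W\|\le C\sqrt W$ and $\|\nabla^2H_W\|\le C$. Since $\sqrt W\le M$, each $\tilde f_i$ is $C\ell$-smooth. It is coercive because $f_i^0(x)\ge-\frac\ell2\|x\|^2-O(1+\|x\|)$.

\medskip\noindent\textbf{Step 2: The run on $\tilde F$.}
Run the method on $\tilde F$. Counting $F^0$ as part of the seed, Lemma~\ref{lem:tree}(b) shows that with probability at least $0.99$ all $T$ queries satisfy
\[
\|\tfrac1{20}\zeta-\nabla H_W(\zeta)\|\ge\frac{\sqrt W}{40\sqrt T}=\delta .
\]
Counting $H$ as part of the seed, the hypothesis applies to the $x$-parts of the queries. Suppose both events hold. If $\|x\|\ge M$, the vector displayed above is the common $\zeta$-gradient, so $\cG_{\tilde F}\ge\delta$. If $\|x\|<M$, then $\|\nabla_x\chi\|\le36W/M\le\delta/2$, so $\cG_{\tilde F}\ge\delta/2$.

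Draw $J$ uniformly from $\{1,\dots,100T\}$, independently of everything else. The unit balls around the points $2e_j$ are disjoint. So with probability at least $0.99$ no query has $\|\omega-2e_J\|\le1$. The three events hold together with probability at least $0.73$. Fix a realization of $(F^0,x^\circ,H,J)$ for which they hold together with probability above $1/2$ over the seed.

\medskip\noindent\textbf{Step 3: The planted instance.}
Let $Z$ be the set of points that do not threaten $x^\circ$. The first query is $0$, so $0\in Z$ for the chosen realization. Lemma~\ref{lem:dist} provides a $4$-smooth $\psi$ with $\dist(\cdot,Z)^2\le\psi\le2\dist(\cdot,Z)^2$. Write $X=(x,\zeta,\omega)$ and $X^\circ=(x^\circ,0,2e_J)$, and set
\[
\hat f_i(X)=\tilde f_i(X)+\ell\psi(x)-4\ell\bigl(1-\gamma(\|X-X^\circ\|)\bigr).
\]
These functions are coercive and $C\ell$-smooth, which fixes $C_0$. The two added terms and their gradients vanish when $x\in Z$ and $\|\omega-2e_J\|\ge1$. On the events of Step 2, the run on $\hat F$ therefore coincides with the run on $\tilde F$, and all its gaps are at least $\delta/2$.

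\medskip\noindent\textbf{Step 4: A nearby Pareto optimum.}
Let $E(X)=\max_i(\hat f_i(X)-f_i^0(x^\circ))$. Inequality \eqref{eq:threat} fails for every $x\in Z$. Taking the infimum over such $x$ gives, for all $x'$,
\[
\max_i\bigl(f_i^0(x')-f_i^0(x^\circ)\bigr)+\ell(\|x'\|-M)_+^2+\ell\psi(x')\ge-\ell .
\]
Hence $E\ge-\ell$ outside the unit ball around $X^\circ$. On the other hand $\chi(x^\circ,0)=0$ and $\psi(x^\circ)\le2\|x^\circ\|^2\le2$, so $E(X^\circ)\le\frac\ell2+2\ell-4\ell<-\ell$. The global minimizers of $E$ thus form a nonempty compact subset of that ball. Choose one that minimizes $\sum_i\hat f_i$. A point dominating it would also minimize $E$ and would have a smaller sum. So it is Pareto optimal, and its norm is at most $\sqrt5+1<4$.
\end{proof}

\subsection{Scalar hard instances: a tree of chains}
On a scalar chain, gaining one unit of function value costs about $n$ queries while the gradient stays of size at least $n^{-1/2}$. We need a version with a real parameter $s$, in which progress at one value of $s$ is useless at distant values. Let $\bar s$ denote the projection of $s$ onto $[0,N]$.

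\begin{lemma}[Tree of chains]\label{lem:tree}
Let $n\in\mathbb N$, let $N\ge1$ be a power of two, and let $T\le nN$. There are a dimension $d'$ and a random $C^\infty$ function $H:\R\times\R^{d'}\to\R$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $0\le H\le12N$, $\|\nabla H\|\le C\sqrt N$, and $\|\nabla^2H\|\le C_H$ for a universal constant $C_H$.
\item Let a randomized procedure query $(H,\nabla H)$ adaptively at $(s^{(t)},y^{(t)})$, $t<T$, and write $H_t=H(s^{(t)},y^{(t)})$. With probability at least $0.99$,
\begin{equation}\label{eq:tree-grad}
\bigl\|\tfrac1{20}y^{(t)}-\nabla_yH(s^{(t)},y^{(t)})\bigr\|\ge\frac1{40\sqrt n}\qquad\text{for all }t<T,
\end{equation}
and the following set has length at most $303\,T/n$:
\begin{equation}\label{eq:tree-cover}
\bigcup_{t:\,H_t>12}\bigl[\bar s^{(t)}-2H_t,\ \bar s^{(t)}+2H_t\bigr].
\end{equation}
\end{enumerate}
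\end{lemma}

The proof is in Appendix~\ref{app:tree}. It attaches a chain of $n|I|$ coordinates to each dyadic interval $I\subseteq[0,N]$. The chain responds only when $\bar s$ is near $I$, and it opens only after the chain of one half of $I$ has been finished.

\subsection{Prescribed Initial Gradients: The Cost of Conflict}

\begin{theorem}[Lower bound for every configuration]\label{thm:conflict}
There are universal constants $c,K_0>0$ such that for $K\ge K_0$, every $m$ and every configuration $a$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\sT_a(\varepsilon)\ge cK^2$;
\item if $1\le\Gamma\le cK$, then $\sT_a(\varepsilon)\ge c\,\Gamma K^2$.
\end{enumerate}
\end{theorem}

For $m=1$, part (a) is the bound of \cite[Section~6]{CDHS}. The idea of (b) is as follows. Over the unit ball, $f_1-f_2$ ranges over an interval of length about $\Gamma$. A path of length about $K$ costs only $O(1)$ in function value. If $\Gamma\le cK$, this is enough room to shrink $\nabla(f_1-f_2)$ to unit length. At the end of the path the initial trade-offs are spread over a segment of length about $\Gamma$, and there we attach the tree of chains.

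\begin{proof}
\noindent\textbf{(a)} Take $\ell=10^6+3$. For $K\ge K_0$ we have $\delta\le1$; let $T=\lfloor\delta^{-2}\rfloor$. Put $x^\circ=0$ and
\[
f_i^0(z,\tau)=\frac{C_0\ell}{LR}\ip{a_i-a_1}{z}-\delta\tau .
\]
The gap is at least $\delta$ everywhere. Also $f^0_1(x')\ge-\delta\|x'\|\ge-\delta M-1-(\|x'\|-M)_+^2$ and $\delta M+1\le\ell$, so no point threatens $x^\circ$. Theorem~\ref{thm:plant} gives $\sT_a(\varepsilon)>T$.

\medskip\noindent\textbf{(b) Step 1: The base map.}
Let $\ell\ge\max\{30,C_H+1\}$ be a universal constant, fixed below. Put $k=\lfloor1/(40\delta)\rfloor\asymp K$, and define $A\asymp\Gamma$ by $2\sqrt{A^2+1}=C_0\ell\Gamma$. For small $c$ and large $K_0$ we have $2\le A\le k$. Relabel the points so that $\|a_1-a_2\|=D$. After a rigid motion,
\[
\frac{C_0\ell}{LR}\,a_i=\bigl(\mu_i\sqrt{A^2+1},\ b_i\bigr),\qquad |\mu_i|\le1,\quad\mu_1=1,\quad\mu_2=-1,\quad b_1=b_2=0 .
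\]
Let $N$ be the largest power of two not exceeding $A/2$. Take $H$ from Lemma~\ref{lem:tree} with $n=k^2$ and $T=\lfloor nN/2000\rfloor\asymp\Gamma K^2$. Define
\[
\xi(z)=A\sin\frac zA,\quad
\alpha(\tau)=1-\gamma\Bigl(\frac\tau k\Bigr),\quad
\beta(\tau)=\gamma\Bigl(\frac\tau{2k}\Bigr),\quad
\varphi(\tau)=\int_0^{\tau/k}\bigl(1-\gamma(u/4)\bigr)du .
\]
Thus $\alpha=0$ for $\tau\ge k$, while $\beta=0$ for $\tau\le k$ and $\beta=1$ for $\tau\ge2k$. Also $\varphi\le4$, and $\varphi'=1/k$ for $\tau\le2k$. In the variables $x=(z,\tau,p,y,\hat z)$, of which the first three are real, set
\begin{align*}
\sigma&=p+A\,\alpha(\tau)\xi(z),\\
h&=\alpha(\tau)\xi(z)^2-\varphi(\tau)-\beta(\tau)H(p,y)+\tfrac1{40}\|y\|^2,\\
f_i^0&=h+\mu_i\sigma+\ip{b_i}{\hat z}.
\end{align*}
The functions $A\xi$ and $\xi^2$ are bounded by $A^2$, their first derivatives by $2A$, and their second derivatives by $2$. The $j$-th derivatives of $\alpha,\beta,\varphi$ are $O(k^{-j})$ for $j=1,2$. Since $N\le A\le k$, Lemma~\ref{lem:tree}(a) shows that $\|\nabla^2f_i^0\|$ is bounded by a universal constant that does not depend on $\ell$. We take $\ell$ at least this large. Finally $\|\nabla\sigma(0)\|=\sqrt{A^2+1}$, so the instance produced by Theorem~\ref{thm:plant} will lie in $\cF_a(L,R)$.

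\medskip\noindent\textbf{Step 2: The gap stays large.}
A call to $F^0$ can be answered with one call to $H$ at $(p,y)$. Assume the event of Lemma~\ref{lem:tree}(b), and consider a query.

If $\tau\ge2k$, the common $y$-gradient has norm at least $1/(40k)$ by \eqref{eq:tree-grad}. If $k\le\tau<2k$, then $\partial_\tau f_i^0=-1/k-\beta'H\le-1/k$ for all $i$.

If $\tau<k$, let $v$ have $\tau$-component $1$, $p$-component $-A\alpha'\xi$, and no other components. The derivative of $\sigma$ along $v$ is zero. With $g=\gamma'(\tau/k)\in[0,3]$ we get
\[
\ip{\nabla f_i^0}{v}=-\frac{1+g\xi^2}{k},\qquad \|v\|^2\le1+g^2\xi^2\le3(1+g\xi^2)^2 .
\]
By \eqref{eq:direction}, $\cG_{F^0}\ge1/(40k)\ge\delta$ in all three cases.

\medskip\noindent\textbf{Step 3: A random target is rarely threatened.}
Draw $s^\circ$ uniformly from $[0,N]$, independently of $H$. Let $x^\circ$ have $z$-coordinate $A\arcsin(s^\circ/A^2)\le\pi/4$ and all other coordinates zero. Then $\sigma(x^\circ)=s^\circ$ and $h(x^\circ)=(s^\circ/A)^2\le1$.

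Suppose a query $x$ threatens $x^\circ$ through $x'$, and let $\varrho=\|x'-x\|$. Using $i=1,2$ in \eqref{eq:threat}, together with $h(x')\ge-4-\beta(\tau')H(p',y')$, we obtain
\[
\beta(\tau')H(p',y')>|\sigma(x')-s^\circ|+\ell(1+\varrho^2)-5>0 .
\]
Hence $\tau'>k$ and $\sigma(x')=p'$. Since $H$ is nonnegative and $C_H$-smooth, $\|\nabla H\|^2\le2C_HH$, and therefore $H(p',y')\le2H(p,y)+C_H\varrho^2$. It follows that
\[
2H(p,y)>|p-s^\circ|-\varrho+\varrho^2+\ell-5\ge|\bar p-s^\circ|+24 .
\]
So $s^\circ$ lies in the set \eqref{eq:tree-cover}. The run is independent of $s^\circ$. Given the event of the lemma, a threat thus has probability at most $303T/(nN)\le1/5$. Since $0.99\cdot\frac45>\frac34$, Theorem~\ref{thm:plant} gives $\sT_a(\varepsilon)>T$.
\end{proof}

\subsection{Many Objectives: An Exponential Lower Bound}
With more objectives, the target can be hidden in a lattice of dimension proportional to $m$. The base map is now an explicit quadratic. The points that dominate a target by a margin lie in a thin cone, and different targets have disjoint cones.

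\begin{theorem}[Lower bounds for many objectives]\label{thm:many}
There are universal constants $c,K_0>0$ such that for $K\ge K_0$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\sT_m(\varepsilon)\ge\frac14\,(cK/m^{3/2})^{\lfloor(m-1)/2\rfloor}$ for $m\ge3$;
\item $\sT_m(\varepsilon)\ge\frac14\max\bigl\{(cK/\sqrt m)^{\lfloor m/4\rfloor},\ 2^{c\min\{m,K^2\}}\bigr\}$ for $m\ge4$;
\item $\sT_m(\varepsilon)\ge\frac14\,(2m/K^2)^{cK^2}$ for $m\ge K^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\ge1$ and $\nu\in(0,1]$. Suppose $b_1,\dots,b_m$ lie in the unit ball of $\R^{2r}$ and satisfy
\begin{equation}\label{eq:nu}
\max_i\ip{b_i}{w}\ge\nu\|w\|_\infty\qquad\text{for all }w\in\R^{2r}.
\end{equation}
Take $\ell=2$, so that $\delta=6C_0/K\le1/2$ for $K\ge K_0$. Put $\eta=36\delta/\nu$, and let $\Xi$ be the set of points of $\eta\mathbb Z^r$ in the unit ball. We first show that $\sT_m(\varepsilon)\ge|\Xi|/4$. We may assume $T:=\lfloor|\Xi|/4\rfloor\ge1$.

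\medskip\noindent\textbf{Step 1: The base map.}
Let $A=6M\sqrt r/\nu$. For $x=(z,p,\tau)\in\R^r\times\R^r\times\R$ define
\[
f_i^0(x)=-\delta\bigl(\tau+\ip zp\bigr)+\bigl\langle b_i,\ (\tau z-p,\ Az)\bigr\rangle .
\]
These functions are $2$-smooth. Along $v=(0,z,1)$ each has derivative $-\delta(1+\|z\|^2)\le-\delta\|v\|$. So $\cG_{F^0}\ge\delta$ everywhere. The target is $x^\circ=(z^\circ,0,0)$ with $z^\circ$ uniform on $\Xi$.

\medskip\noindent\textbf{Step 2: A point threatens at most one target.}
Suppose $x$ threatens $x^\circ$ through $x'$. Put $\varrho=\|x'-x\|$ and $u=z'-z^\circ$. By \eqref{eq:threat} and \eqref{eq:nu},
\begin{equation}\label{eq:cone}
\tfrac\nu2\|\tau'z'-p'\|_\infty+3M\sqrt r\,\|u\|_\infty+2(\|x'\|-M)_+^2+2(1+\varrho^2)<\delta\bigl(\tau'+\ip{z'}{p'}\bigr).
\end{equation}
If $\|x'\|\ge2M\ge4$, the left side is at least $\|x'\|^2/2$ and the right side is at most $\|x'\|^2/2$. Hence $\|x'\|<2M$. With $\sigma=\tau'z^\circ-p'$ this gives
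\[
\|\tau'z'-p'\|_\infty\ge\|\sigma\|_\infty-2M\|u\|_\infty,\qquad \delta\ip u{p'}\le2M\sqrt r\,\|u\|_\infty .
\]
Substituting in \eqref{eq:cone},
\[
\tfrac\nu2\|\sigma\|_\infty+2(1+\varrho^2)<\delta\bigl(\tau'+\ip{z^\circ}{p'}\bigr)=\delta\tau'(1+\|z^\circ\|^2)-\delta\ip{z^\circ}\sigma .
\]
Every nonzero entry of $z^\circ$ has size at least $\eta$, so $\|z^\circ\|_1\le\|z^\circ\|^2/\eta\le1/\eta$. Thus $\delta|\ip{z^\circ}\sigma|\le\frac\nu4\|\sigma\|_\infty$. Using $1+\varrho^2\ge2\varrho$, we conclude that $\tau'>0$ and
\[
\tfrac\nu4\|\sigma\|_\infty+4\varrho<2\delta\tau' .
\]
In particular $\varrho<\delta\tau'/2$, so $\tau\ge\tau'/2>0$, and
\[
\|\tau z^\circ-p\|_\infty\le\|\sigma\|_\infty+2\varrho<9\delta\tau'/\nu\le\eta\tau/2 .
\]
Therefore $\|z^\circ-p/\tau\|_\infty<\eta/2$, which determines $z^\circ$ from $x$. The run on $F^0$ is independent of $z^\circ$, so a threat has probability at most $T/|\Xi|\le1/4$. Theorem~\ref{thm:plant} gives $\sT_m(\varepsilon)\ge T+1\ge|\Xi|/4$.

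\medskip\noindent\textbf{Step 3: Counting.}
The number $|\Xi|$ counts the vectors of $\mathbb Z^r$ with norm at most $c_1\nu K$, where $c_1=1/(216C_0)$. The inscribed cube gives $|\Xi|\ge(c_1\nu K/\sqrt r)^r$.

For (a), take $r=\lfloor(m-1)/2\rfloor$ and let the $b_i$ include the vertices of a regular simplex inscribed in the unit sphere of $\R^{2r}$. Its inradius is $1/(2r)$, so \eqref{eq:nu} holds with $\nu=1/(2r)$.

For (b) and (c), take $r=\lfloor m/4\rfloor\ge m/8$ and let the $b_i$ include all $\pm e_j$, so that $\nu=1$. The cube gives the first bound in (b). The vectors of $\{0,1\}^r$ with at most $q=\lfloor c_1^2K^2\rfloor$ ones are also counted. There are at least $2^{\min\{r,q\}}$ of them, which completes (b). If $m\ge K^2$, there are at least $\binom rq\ge(r/q)^q\ge(2m/K^2)^q$, which gives (c).
\end{proof}

\section{Upper Bounds and Rate Comparison}\label{sec:upper}
All methods in this section are deterministic. In the proofs of Sections~\ref{sec:descent} and~\ref{sec:anchored} we rescale to $L=R=1$, so that $\varepsilon=1/K$, and we fix $x^\star\in\cP$ with $\|x^\star\|\le1$.

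\subsection{Steepest descent from one or many starting points}\label{sec:descent}
A \emph{run} of length $n$ from $z$ takes $n$ steps $x\mapsto x-(\varepsilon/L)\,g/\|g\|$, where $g$ is the shortest convex combination of the gradients at $x$. It stops with success if $\|g\|\le\varepsilon$, and it uses at most $n+1$ calls. Since $\ip{\nabla f_i(x)}{g}\ge\|g\|^2$, each step lowers every objective by at least $\varepsilon^2/(2L)$. With $L=1$, a failed run therefore ends at a point $z+u$ with
\begin{equation}\label{eq:run}
\|u\|\le n\varepsilon,\qquad f_i(z+u)\le f_i(z)-n\varepsilon^2/2\quad\text{for all }i .
\end{equation}
The next bound is the standard analysis \cite{FVV19} in our parameters.

\begin{proposition}[Steepest descent]\label{prop:sd}
On $\cF_a(L,R)$, one run from $0$ succeeds within $(2\Gamma+3)K^2+2$ calls.
\end{proposition}

\begin{proof}
We have $\|\nabla f_i(0)\|\le\Gamma+\cG(0)\le\Gamma+1$, so $f_i(x^\star)\ge f_i(0)-\Gamma-\frac32$. If $n>(2\Gamma+3)K^2$, then \eqref{eq:run} contradicts \eqref{eq:weak}.
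\end{proof}

To remove $\Gamma$, we use each failed run to learn where the Pareto optimum lies. The displacement $u$ improves every objective at $z$, but it cannot do so at $x^\star$.

\begin{theorem}[Bounds independent of the conflict]\label{thm:multistart}
For $m\ge2$, a deterministic method succeeds on all of $\cF_m(L,R)$ within
\[
15K^2\min\bigl\{(1+10K)^{m-1},\ 2m^{16K^2}\bigr\}\quad\text{calls}.
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Reduction to $m-1$ dimensions.}
Let $S$ be the span of the vectors $\nabla f_i(0)-\nabla f_1(0)$, and let $\bar x$ be the orthogonal projection of $x^\star$ onto $S$. The number $\ip{\nabla f_i(0)}{\bar x-x^\star}$ is the same for all $i$, so it is at most $\cG(0)\|\bar x-x^\star\|\le1$. Expanding $f_i(\bar x)$ and $f_i(x^\star)$ around $0$ gives
\[
f_i(\bar x)\le f_i(x^\star)+2\qquad\text{for all }i .
\]

\noindent\textbf{Step 2: What a failed run reveals.}
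Let $n=\lceil12K^2\rceil$. Suppose a run from $z$ fails, where $\|z-\bar x\|\le1$. The functions $q_i(x)=f_i(x+u)-f_i(x)$ are $2$-smooth. The vectors $v_i=\nabla q_i(z)/(n\varepsilon)$ are known from the run, and $\|v_i\|\le1$ by \eqref{eq:run}. By \eqref{eq:weak}, some $i$ has $f_i(\bar x+u)\ge f_i(x^\star)$. For this $i$,
\[
-2\le q_i(\bar x)\le q_i(z)+\ip{\nabla q_i(z)}{\bar x-z}+1\le-\tfrac12n\varepsilon^2+n\varepsilon\ip{v_i}{\bar x-z}+1 .
\]
Since $n\varepsilon^2\ge12$, we obtain
\begin{equation}\label{eq:cut}
\ip{v_i}{\bar x-z}\ge\varepsilon/4\qquad\text{for some }i .
\end{equation}

\noindent\textbf{Step 3: Two search strategies.}
By \eqref{eq:cut}, a run that starts within $\varepsilon/5$ of $\bar x$ cannot fail. So it suffices to start a run from each point of an $(\varepsilon/5)$-net of the unit ball of $S$. There is such a net with at most $(1+10K)^{m-1}$ points.

Alternatively, start from $0$, and after a failed run from $z$ start runs from the $m$ children $z+\frac\varepsilon4v_i$. By \eqref{eq:cut}, one child has squared distance to $\bar x$ at most $\|z-\bar x\|^2-\varepsilon^2/16$. Hence some run of depth at most $16K^2$ succeeds, and there are at most $2m^{16K^2}$ such runs.

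Each run uses at most $14K^2$ calls, and one further call determines $S$.
\end{proof}

\subsection{An anchored method for well-separated gradients}\label{sec:anchored}

\begin{definition}[Anchored method]
Let
\[
Q(x,\lambda)=f_\lambda(x)-f_\lambda(0)-\frac1{4L}\|\nabla f_\lambda(x)\|^2+\frac1{32L}\|\nabla f_\lambda(0)\|^2 .
\]
Starting from $x^{(0)}=0$, iterate
\[
\lambda^{(t)}\in\arg\max_{\lambda\in\Delta^m}Q(x^{(t)},\lambda),\qquad
x^{(t+1)}=x^{(t)}-\frac1{20L}\nabla f_{\lambda^{(t)}}(x^{(t)}).
\]
\end{definition}

The method uses one call per step and needs neither $R$ nor $\varepsilon$. Individual objectives may increase. The last term of $Q$ makes $\max_\lambda Q$ bounded below in terms of $L$ and $R$ alone. That term is convex in $\lambda$, but separation keeps the whole subproblem concave.

\begin{theorem}[Scalar rate under separation]\label{thm:anchored}
Let $m\ge2$ and $D_{\min}\ge136\,LRK$. On $\cF_a(L,R)$ the anchored method succeeds within $680K^2+1$ calls.
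\end{theorem}

\begin{proof}
Let $\Psi(x)=\max_{\lambda\in\Delta^m}Q(x,\lambda)$. Then $\Psi(0)\le0$.

\medskip\noindent\textbf{Step 1: $\Psi\ge-17/2$ everywhere.}
By smoothness and \eqref{eq:weak}, every $u$ satisfies
\[
\max_{\lambda\in\Delta^m}\bigl[f_\lambda(x)+\ip{\nabla f_\lambda(x)}u+\|u\|^2-f_\lambda(x^\star)\bigr]\ge0 .
\]
The bracket is convex in $u$ and affine in $\lambda$. By the minimax theorem, some $\lambda$ makes it nonnegative for all $u$. For this $\lambda$,
\[
f_\lambda(x)-\tfrac14\|\nabla f_\lambda(x)\|^2\ge f_\lambda(x^\star)\ge f_\lambda(0)-\|\nabla f_\lambda(0)\|-\tfrac12 .
\]
The claim follows because $s^2/32-s\ge-8$ for all real $s$.

\medskip\noindent\textbf{Step 2: Concavity in the weights.}
Let $\|x\|\le D_{\min}/4$ and $\sum_i\mu_i=0$. Then
\[
\|\nabla f_\mu(x)-\nabla f_\mu(0)\|\le\|\mu\|_1\|x\|\le\tfrac12\|\nabla f_\mu(0)\|,
\]
so $\|\nabla f_\mu(0)\|\le2\|\nabla f_\mu(x)\|$. The quadratic part of $Q(x,\cdot)$ in the direction $\mu$ is therefore at most $-\frac18\|\nabla f_\mu(x)\|^2$. Let $\lambda$ be a maximizer and let $\lambda'\in\Delta^m$. Write $g=\nabla f_\lambda(x)$, $g'=\nabla f_{\lambda'}(x)$ and $s=\|g'-g\|$. First-order optimality of $\lambda$ gives
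\[
Q(x,\lambda')\le\Psi(x)-s^2/8 .
\]

\noindent\textbf{Step 3: Decrease of $\Psi$.}
Let $u=-\eta g$ with $\eta=1/20$. Smoothness gives $\|\nabla f_{\lambda'}(x+u)\|^2\ge\|g'\|^2-2\|g'\|\|u\|$. Hence
\begin{align*}
Q(x+u,\lambda')&\le Q(x,\lambda')+\ip{g'}u+\tfrac12\|u\|^2+\tfrac12\|g'\|\|u\|\\
&\le\Psi(x)-\tfrac18s^2+\tfrac32\eta s\|g\|-\tfrac12\eta\|g\|^2+\tfrac12\eta^2\|g\|^2\\
&\le\Psi(x)-\bigl(\tfrac12\eta-5\eta^2\bigr)\|g\|^2 ,
\end{align*}
where the last line maximizes over $s$. Thus $\Psi(x+u)\le\Psi(x)-\|g\|^2/80$.

\medskip\noindent\textbf{Step 4: The iterates stay in the ball.}
Write $g_j=\nabla f_{\lambda^{(j)}}(x^{(j)})$. Suppose that $\|x^{(j)}\|\le D_{\min}/4$ and $\|g_j\|>\varepsilon$ for all $j<t$. Steps 1 and 3 give $\sum_{j<t}\|g_j\|^2\le680$. Then $t<680K^2$ and
\[
\|x^{(t)}\|\le\frac1{20\varepsilon}\sum_{j<t}\|g_j\|^2\le34K\le D_{\min}/4 .
\]
By induction the iterates stay in the ball until $\cG(x^{(t)})\le\|g_t\|\le\varepsilon$, and this happens for some $t<680K^2$.
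\end{proof}

\subsection{Rate comparison}

\begin{corollary}[Worst-case complexity]\label{cor:worst}
Let $K\ge K_0$ and $m\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\sT_2(\varepsilon)\asymp K^3$, and $\sT_m(\varepsilon)\ge cK^3$.
\item $c\min\{m,K^2\}\le\log\sT_m(\varepsilon)\le C\min\{m,K^2\}\log(mK)$.
\item Fix $\theta>0$ and let $K$ be large in terms of $\theta$. Up to factors depending only on $\theta$, $\log\sT_m(\varepsilon)$ equals $m\log K$ if $m\le K^{2-\theta}$, and $K^2\log m$ if $m\ge K^{2+\theta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
All upper bounds follow from Theorem~\ref{thm:multistart}. For (i), apply Theorem~\ref{thm:conflict}(b) with $\Gamma=cK$. This also gives the lower bounds in (ii) and (iii) for bounded $m$. For larger $m$ use Theorem~\ref{thm:many}(b) and (c). In the two ranges of (iii) we have $K/\sqrt m\ge K^{\theta/2}$ and $m/K^2\ge m^{\theta/(2+\theta)}$, respectively.
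\end{proof}

\begin{corollary}[Complexity for a given configuration]\label{cor:config}
For $K\ge K_0$, every $m\ge2$ and every configuration $a$,
\[
\sT_a(\varepsilon)\asymp
\begin{cases}
LR\,(LR+D)/\varepsilon^2&\text{if }D\le c\,L^2R^2/\varepsilon,\\[2pt]
L^2R^2/\varepsilon^2&\text{if }D_{\min}\ge136\,L^2R^2/\varepsilon .
\end{cases}
\]
Suppose now that $\Gamma\ge1$ and $D_{\min}\ge\theta D$ for some $\theta>0$; for two objectives $\theta=1$. Let $\varepsilon_T=\inf\{\varepsilon:\sT_a(\varepsilon)\le T\}$. Then, up to factors depending only on $\theta$,
\[
\varepsilon_T=
\begin{cases}
LR/\sqrt T&\text{if }1\le T\le\Gamma^2,\\
LR/\Gamma&\text{if }\Gamma^2\le T\le\Gamma^3,\\
LR\sqrt{\Gamma/T}&\text{if }T\ge\Gamma^3 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The first display combines Theorem~\ref{thm:conflict}, Proposition~\ref{prop:sd} and Theorem~\ref{thm:anchored}. For the second, put $K_T=LR/\varepsilon_T$. We have $K_T\ge1$ because $\cG(0)\le LR$. The two upper bounds give $K_T\ge c\max\{\min\{\sqrt T,\theta\Gamma\},\sqrt{T/\Gamma}\}$. The two lower bounds give $K_T\le C\min\{\sqrt T,\max\{\Gamma,\sqrt{T/\Gamma}\}\}$. These have the same order in each of the three ranges.
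\end{proof}

\begin{remark}[An unavoidable plateau]
For two objectives with $\Gamma\gg1$, the best guarantee improves at the scalar rate for $\Gamma^2$ calls. After that, no method can improve it by more than a constant factor before order $\Gamma^3$ calls. From then on steepest descent is optimal.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Measured by the distance to the Pareto set, smooth nonconvex MOO in unrestricted dimension is harder than scalar optimization. A second objective raises the worst-case complexity from $K^2$ to $K^3$, and the exponent grows linearly in $m$ as long as $m\le K^{2-\theta}$. The extra cost comes from conflict between the initial gradients. It is proportional to the conflict up to $D\asymp LRK$, and it disappears when the gradients are separated beyond that scale. The larger lower bounds therefore need configurations that are very long in some directions and comparatively thin in others.

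Three questions remain. The exact exponent for fixed $m\ge3$ lies between $\max\{3,\lfloor(m-1)/2\rfloor\}$ and $m+1$, and is unknown even for $m=3$. Our bounds on $\log\sT_m$ differ by a logarithmic factor when $m$ is close to $K^2$. Finally, the hard instances are high-dimensional and only $C^{1,1}$, so they do not settle the complexity in fixed dimension or under Lipschitz Hessians.

\appendix
\section{Derivations of the Auxiliary Results}

\subsection{A smooth squared distance}
The following is an instance of Lasry--Lions regularization \cite{LL86}.

\begin{lemma}\label{lem:dist}
For every nonempty $Z\subseteq\R^d$ there is a $4$-smooth $\psi$ with $\dist(\cdot,Z)^2\le\psi\le2\dist(\cdot,Z)^2$.
\end{lemma}

\begin{proof}
Write $r=\dist(\cdot,Z)$ and set $\psi(x)=\sup_{x'}\{r(x')^2-2\|x'-x\|^2\}$. The lower bound follows by taking $x'=x$. The upper bound follows from $r(x')^2\le2r(x)^2+2\|x'-x\|^2$.

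The function $\psi(x)+2\|x\|^2$ is a supremum of affine functions, hence convex. Next,
\[
\psi(x)-2\|x\|^2=\sup_{x'}\bigl\{\bigl(r(x')^2-\|x'\|^2\bigr)-\|x'-2x\|^2\bigr\}.
\]
Here $r(x')^2-\|x'\|^2=\inf_{z\in Z}(\|z\|^2-2\ip z{x'})$ is concave. So the expression in braces is jointly concave in $(x,x')$, and its supremum over $x'$ is concave in $x$. A function $\psi$ for which $2\|x\|^2\pm\psi$ are both convex has a $4$-Lipschitz gradient \cite[Section~3.3]{CS04}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\paragraph{Construction}
Consider the dyadic intervals $I=[j2^l,(j+1)2^l]\subseteq[0,N]$ with $l\ge0$. Let $bI$ denote the concentric closed interval of length $b|I|$. For $I=[s_0,s_1]$ put
\[
\theta_I(s)=\gamma\Bigl(1+\frac{s-s_0}{|I|}\Bigr)\,\gamma\Bigl(1+\frac{s_1-s}{|I|}\Bigr),
\]
omitting the first factor if $s_0=0$ and the second if $s_1=N$. Then $\theta_I(s)=1$ if $\bar s\in I$, and $\theta_I$ vanishes near $s$ if $\bar s\notin2I$. Also $|\theta_I^{(j)}|\le C|I|^{-j}$ for $j=1,2$. Call $I$ \emph{active} at $s$ if $\bar s\in2I$. At most three intervals of each length are active, so their total length is at most $6N$.

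The \emph{chain} of $I$ consists of the nodes $(I,1),\dots,(I,n|I|)$. Let $V$ be the set of all nodes. For $i\ge2$ the predecessor of $(I,i)$ is $(I,i-1)$. If $|I|\ge2$, the predecessors of $(I,1)$ are the last nodes of the chains of the two halves of $I$. If $|I|=1$, the node $(I,1)$ is a \emph{source}.

For $w\in\R^V$, let $g_v(w)=1$ if $v$ is a source. Otherwise let $g_v(w)$ be the sum of $\gamma(w_{v'})$ over the predecessors $v'$ of $v$. Let $\Phi=(1+\tanh)/2$, so that $0<\Phi<1$ and $\Phi'\ge1/5$ on $[-1,1]$. Define
\[
\bar H(s,w)=\sum_{v=(I,i)\in V}\theta_I(s)\,g_v(w)\,\Phi(w_v).
\]
Every summand lies in $[0,2]$, is nondecreasing in each coordinate of $w$, and involves at most three coordinates. Each coordinate occurs in at most two summands. Summing over the active intervals gives
\begin{gather*}
0\le\bar H\le12nN,\qquad\|\nabla_w\bar H\|\le\Lambda:=C\sqrt{nN},\qquad\|\nabla^2_w\bar H\|\le C,\qquad|\partial_s\bar H|\le Cn(1+\log N),\\
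|\partial_s^2\bar H|\le C\sum_{l\ge0}4^{-l}\,n2^l\le Cn,\qquad
\|\partial_s\nabla_w\bar H\|\le C\sum_{l\ge0}2^{-l}\sqrt{n2^l}\le C\sqrt n .
\end{gather*}
We may assume $\Lambda\ge1$. Put $B=40\Lambda$ and $d'=|V|+\lceil400B^2T|V|\rceil$. Let $U\in\R^{d'\times V}$ have uniformly random orthonormal columns $u_v$. As in \cite{CDHS}, let $\rho(Y)=Y/\sqrt{1+\|Y\|^2/B^2}$. Set
\[
H(s,y)=\frac1n\,\bar H\bigl(s,U^\top\rho(\sqrt n\,y)\bigr).
\]
We have $\|\rho\|\le B$, $\|\rho'\|\le1$ and $\|\rho''\|\le C/B$. The chain rule now gives (a).

\paragraph{What the queries reveal}
Let $w^{(t)}=U^\top\rho(\sqrt n\,y^{(t)})$. Put $V_0=\emptyset$. Obtain $V_{t+1}$ from $V_t$ by adding every node whose interval is active at $s^{(t)}$ and which is a source or has a predecessor in $V_t$. By induction $V_t$ meets each chain in an initial segment. A query extends that segment by at most one node, and only if the interval is active. We claim that with probability at least $0.99$,
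\begin{equation}\label{eq:hidden}
|w_v^{(t)}|<\tfrac12\qquad\text{for all }t<T\text{ and }v\notin V_t .
\end{equation}

Suppose the inequality holds at time $t$. Every summand with $v\notin V_{t+1}$ then vanishes near $(s^{(t)},w^{(t)})$, because its interval is inactive or $g_v$ vanishes there. In the other summands, a predecessor outside $V_{t+1}$ contributes zero. So the reply at time $t$ is unchanged if the columns of $U$ outside $V_{t+1}$ are replaced by zero.

Consider the run in which every reply is computed with this replacement. In that run, query $t$ and the set $V_{t+1}$ are determined by the seed and the columns indexed by $V_t$. Given these, each other column is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d'-|V|$. By Chebyshev's inequality, $|w_v^{(t)}|\ge1/2$ has probability at most $4B^2/(d'-|V|)$ for each $v\notin V_t$. A union bound proves \eqref{eq:hidden} for the modified run with probability at least $0.99$. On that event the two runs coincide, by induction on $t$. This proves the claim, and we assume \eqref{eq:hidden} from now on.

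\paragraph{The gradient bound}
Fix $t<T$ and drop the superscript. Take a unit interval containing $\bar s$, and concatenate its chain with the chains of all its dyadic ancestors. Along this path $\theta_I(s)=1$. The last node is not in $V_t$, because the chain of $[0,N]$ has $nN>t$ nodes. So there is a first node $v$ on the path with $w_v<1$. It has $g_v(w)\ge1$. By monotonicity of the other summands, $\partial\bar H/\partial w_v\ge\Phi'(w_v)>0$.

With $Y=\sqrt n\,y$, inequality \eqref{eq:tree-grad} says that
\[
q:=\tfrac1{20}Y-\rho'(Y)\,U\nabla_w\bar H
\]
has norm at least $1/40$. If $\|Y\|\ge B$, then $\|q\|\ge2\Lambda-\Lambda\ge1$. Otherwise $b:=(1+\|Y\|^2/B^2)^{-1/2}$ lies in $[2^{-1/2},1]$. Since $\rho=bY$ and $\rho'=b\,(\mathrm{Id}-\rho\rho^\top/B^2)$,
\[
\ip{u_v}q=\kappa\,w_v-b\,\frac{\partial\bar H}{\partial w_v},\qquad
\kappa=\frac1{20b}+\frac{b\,\ip\rho{U\nabla_w\bar H}}{B^2}\in\Bigl[\frac1{40},\frac1{10}\Bigr].
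\]
If $w_v\le-1$, this is at most $-1/40$. If $|w_v|<1$, it is at most $\frac1{10}-\frac1{5\sqrt2}<-\frac1{40}$. This proves \eqref{eq:tree-grad}.

\paragraph{The covering bound}
Call $I$ \emph{finished} if its whole chain lies in $V_T$. In that case at least $n|I|$ queries have $\bar s^{(t)}\in2I$.

At query $t$, only active intervals whose chains meet $V_T$ contribute to $H_t$, and each contributes at most $2|I|$. If $J$ is a longest one, then $H_t\le12|J|$. So $H_t>12$ forces $|J|\ge2$, and then one half $I$ of $J$ is finished. For this $I$ we have $H_t\le24|I|$ and $\bar s^{(t)}\in2J\subseteq5I$. The set \eqref{eq:tree-cover} is therefore covered by the intervals $101I$ with $I$ finished.

By the Vitali covering lemma, some pairwise disjoint subfamily of these intervals has triples that cover their union. The corresponding intervals $2I$ are disjoint, so $\sum n|I|\le T$ over the subfamily. Hence the union has length at most $303\,T/n$. \qed

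\end{document}
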